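\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of the quantitative convergence of trained\\ single layer neural networks to Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

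\begin{abstract}
Mosig Garc\'ia, Agazzi and Trevisan bounded the quadratic Wasserstein distance between a shallow neural network trained by gradient flow and its infinite-width Gaussian limit. We give a short, self-contained proof of their theorem. An exact identity compares the trained output with a deterministic linear combination of the outputs at initialization. That combination is a scalar, conditionally Gaussian variable, so its Gaussian approximation reduces to a variance estimate. The proof needs no linearized network, no Gr\"onwall inequality and no earlier quantitative central limit theorem. It keeps the explicit dependence on the width, the input dimension and the least eigenvalue of the limiting kernel. It also removes the overparametrization hypothesis and lowers the growth in time from $t^8$ to $t$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A wide neural network with independent Gaussian weights is close in law to a Gaussian process \cite{neal}. In the Neural Tangent Kernel (NTK) parametrization this remains true during training. As the width grows, gradient flow for the square loss becomes a linear evolution driven by a deterministic kernel, and such an evolution preserves Gaussianity \cite{jacot,lee}.

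To use this description at finite width one needs error bounds. Mosig Garc\'ia, Agazzi and Trevisan \cite[Theorem 3.4]{MAT} gave one for networks with a single hidden layer. Let $n_0$ be the input dimension, $n_1$ the width and $\lambda$ the least eigenvalue of the limiting kernel on the training set. For fixed $r\ge5$, and under an overparametrization hypothesis, their theorem compares the trained output $f(x;\theta_t)$ with its Gaussian limit $G_t(x)$ as follows:
\begin{equation}
\label{eq:MAT}
\W_2^2\big(f(x;\theta_t),G_t(x)\big)\le r\left(\frac{a_1\log n_1}{\lambda^3n_1n_0}+\frac{a_2n_0}{\lambda^rn_1^{r/4}}(1+t^8)\right),
\end{equation}
where $a_1$ and $a_2$ are independent of $n_0$, $n_1$ and $t$.

Their proof passes through a third model, the network linearized at its random initialization. On a good event, a linearization theorem compares the two parameter trajectories. The complement is cut into countably many shells, on which three long polynomial estimates are applied, and the six resulting series are summed. The linearized network is then compared with $G_t$ by means of Gr\"onwall's inequality and a quantitative central limit theorem from earlier work. The purpose of this note is to reach \eqref{eq:MAT} by a much shorter route.

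\subsection{Our contributions}

We prove \eqref{eq:MAT} in full, as a consequence of a stronger bound (Theorem \ref{thm:main}). Three observations shorten the argument.
\begin{enumerate}
\item Running the \emph{limiting} dynamics backwards from the test point gives an exact formula for the training error, namely \eqref{eq:identity}. There is no second parameter trajectory to follow, and no random matrix is inverted or exponentiated.
\item What remains to be approximated by a Gaussian is one real random variable, which is already Gaussian given the inner weights. It is enough to compare two standard deviations.
\item The output is bounded by a multiple of the norm of the outer weights, and a gradient flow moves by $O(\sqrt t)$ in time $t$. This takes care of the whole bad event at once.
\end{enumerate}
The only results we quote are two textbook inequalities, stated in Appendix \ref{ap:auxiliary}.

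\subsection{Related work}

The closest work is \cite{MAT}, and we know of no other proof of \eqref{eq:MAT}. From that paper we keep the division into a good and a bad event, the control of the Jacobian through the largest outer weight, and the use of high moments of the kernel to show that the bad event is rare. We do not invoke any of its lemmas.

At initialization, rates of Gaussian approximation were obtained in \cite{BT,favaro,trevisan}, among others. Conditioning on the hidden layer and then comparing square roots of covariances is the method of Basteri and Trevisan \cite{BT}. We need only its one-dimensional case.

Our two estimates on the motion of the parameters are known, and we reprove them in a few lines. The bound on the length of the trajectory is the argument of Oymak and Soltanolkotabi \cite{OS}, in the continuous-time form found in \cite[Theorem 5.1]{BMR} and in \cite{MAT}. The $\sqrt t$ bound on the displacement is a standard property of gradient flows, used for lazy training in \cite{COB,BL}. Identity \eqref{eq:identity} is Duhamel's formula in adjoint form, a familiar way to represent errors in the numerical analysis of differential equations \cite{estep}. Our contribution is the way these tools are combined.

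Other results on trained networks use different notions of error or different models. Arora et al.\ \cite{arora} compare fully trained ReLU networks with the limiting kernel predictor, with high probability. Carvalho et al.\ \cite{carvalho} compare shallow networks directly with the infinite-width dynamics and obtain a rate in the Prokhorov metric that is uniform in time. Unlike $\W_2$, that metric ignores the size of the output on rare events. Time-uniform bounds for quantum networks are given in \cite{quantum}. Recently, Mosig Garc\'ia \cite{mosig} proved $L^p$ bounds for general architectures after finitely many steps of gradient descent, with a constant that depends on the number of steps. None of these statements contains \eqref{eq:MAT}.

\subsection{Structure of the paper}

Section \ref{sec:notation} sets up the model. Section \ref{sec:main} states the theorem and the two propositions from which it follows, and Section \ref{sec:discussion} comments on its limitations. The complete proof occupies the appendices: two lemmas are stated in Appendix \ref{ap:auxiliary}, used in Appendices \ref{ap:main} and \ref{ap:clt}, and proved in Appendix \ref{ap:proofs}.

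\section{Notation}
\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_\infty$ for the supremum norm, and $\|U\|_{L^p}=\E[\|U\|^p]^{1/p}$. For real random variables $U$ and $V$, $\W_2(U,V)$ is the infimum of $\|U'-V'\|_{L^2}$ over all couplings $(U',V')$ of their laws. A dot denotes a time derivative.

\subsection{The network and its Gaussian process}

The parameters $\theta\in\R^N$, $N=n_0n_1+n_1$, consist of the inner weights $\theta^{(0)}=(w_1,\dots,w_{n_1})$, with $w_j\in\R^{n_0}$, and the outer weights $\theta^{(1)}=(v_1,\dots,v_{n_1})\in\R^{n_1}$. The network with activation $\Phi$ is
\[
f(x;\theta)=\frac1{\sqrt{n_1}}\sum_{j=1}^{n_1}v_j\,\Phi\Big(\frac{w_j^\top x}{\sqrt{n_0}}\Big).
\]
Given inputs $x,x'$ and a standard Gaussian vector $w\in\R^{n_0}$, put $h=w^\top x/\sqrt{n_0}$ and $h'=w^\top x'/\sqrt{n_0}$. The covariance kernel and the limiting tangent kernel are
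\[
\K(x,x')=\E[\Phi(h)\Phi(h')],\qquad
k_\infty(x,x')=\K(x,x')+\frac{x^\top x'}{n_0}\,\E[\Phi'(h)\Phi'(h')].
\]

Fix training inputs $\X=(x_1,\dots,x_n)$, labels $y\in\R^n$ and a test point $x$. Abbreviate $k_\infty=k_\infty(\X,\X)$ and set
\[
q_t=I_t(k_\infty)\,k_\infty(\X,x)\in\R^n,\qquad I_t(k_\infty)=\int_0^te^{-sk_\infty}\,ds .
\]
As in \cite{lee,MAT}, $G_t(x)$ is the Gaussian variable with mean and variance
\begin{equation}
\label{eq:Gt}
\mu_t(x)=q_t^\top y,\qquad
\Sigma_t(x,x)=\K(x,x)-2q_t^\top\K(\X,x)+q_t^\top\K(\X,\X)q_t .
\end{equation}

\subsection{Training and the tangent kernels}

The parameters $\theta_t$ follow the gradient flow of $\frac12\sum_{i=1}^n(f(x_i;\theta)-y_i)^2$. It is convenient to regard the test point as an extra data point $x_0=x$, with label $y_0=0$, which the loss ignores. We index $\R^{n+1}$ by $0,\dots,n$ and put $e_0=(1,0,\dots,0)$, $P=\operatorname{diag}(0,1,\dots,1)$ and $u_i=x_i/\sqrt{n_0}$.

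Let $J(\theta)\in\R^{(n+1)\times N}$ be the Jacobian of $\theta\mapsto(f(x_i;\theta))_{i=0}^n$, and define
\[
F_t=\big(f(x_i;\theta_t)-y_i\big)_{i=0}^n,\qquad \rho_t=PF_t,\qquad J_t=J(\theta_t),\qquad k_t=J_tJ_t^\top .
\]
Thus $\rho_t$ is the training residual and $k_t$ is the empirical NTK. The gradient flow and the chain rule give
\begin{equation}
\label{eq:flow}
\dot\theta_t=-J_t^\top\rho_t,\qquad
\dot F_t=-k_t\rho_t,\qquad
\frac12\frac{d}{dt}\|\rho_t\|^2=-\|\dot\theta_t\|^2 .
\end{equation}
By the last equation and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:sqrt}
\|\theta_t-\theta_0\|\le\Big(t\int_0^t\|\dot\theta_s\|^2ds\Big)^{1/2}\le\sqrt t\,\|F_0\| .
\end{equation}
When $\Phi'$ is Lipschitz the vector field is locally Lipschitz, so the flow is unique, and by \eqref{eq:sqrt} it exists for all $t\ge0$.

Finally, let $H=(k_\infty(x_i,x_l))_{i,l=0}^n$ be the limiting kernel on all $n+1$ points. From now on $w_j$ and $v_j$ denote the \emph{initial} weights. Differentiating $f$ gives
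\begin{equation}
\label{eq:k0}
(k_0)_{il}=\frac1{n_1}\sum_{j=1}^{n_1}\Big(\Phi(w_j^\top u_i)\Phi(w_j^\top u_l)+u_i^\top u_l\,v_j^2\,\Phi'(w_j^\top u_i)\Phi'(w_j^\top u_l)\Big).
\end{equation}
For standard Gaussian weights, therefore, $H=\E[k_0]$. In particular $H$ is positive semidefinite.

\section{Assumptions and main result}
\label{sec:main}

We work under the first three assumptions of \cite{MAT}.

\begin{ass}
\label{ass:init}
The initial parameter $\theta_0$ is a standard Gaussian vector in $\R^N$.
\end{ass}

\begin{ass}
\label{ass:pos}
The least eigenvalue $\lambda$ of $k_\infty(\X,\X)$ is positive.
\end{ass}

\begin{ass}
\label{ass:phi}
The activation is differentiable, and $\|\Phi\|_\infty$, $\|\Phi'\|_\infty$ and $\Lip\Phi'$ are finite.
\end{ass}

Let $R$ be an upper bound for $\|x\|$, $\|\X\|$ and $\|y\|$. Throughout, $C$ is a positive constant that depends only on $\Phi$, $n$ and $R$ and may change from line to line. A subscript, as in $C_r$, marks one further dependence. In particular, \emph{no constant depends on $n_0$, $n_1$, $t$ or $\lambda$}. The diagonal entries of $H$ are at most $\|\Phi\|_\infty^2+R^2\|\Phi'\|_\infty^2$, and its training block is $k_\infty$, so
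\begin{equation}
\label{eq:H}
H_{00}\le C,\qquad \lambda\le C,\qquad z^\top Hz\ge\lambda\|z\|^2\quad\text{whenever }z=Pz .
\end{equation}

\begin{thm}
\label{thm:main}
Let Assumptions \ref{ass:init}--\ref{ass:phi} hold and put $\eps=\sqrt{\log(2n_1)/(n_0n_1)}$. For all $n_0,n_1\ge1$, $t\ge0$ and $r\ge1$,
\begin{equation}
\label{eq:main}
\W_2^2\big(f(x;\theta_t),G_t(x)\big)\le C\,\frac{\eps^2}{\lambda^3}+C_r\,(n_1+t)\Big(\frac\eps\lambda\Big)^r .
\end{equation}
Consequently, for every $r\ge5$, inequality \eqref{eq:MAT} holds with constants of the form $a_1=C$ and $a_2=C_r$.
\end{thm}

\begin{rem}
The last sentence is Theorem 3.4 of \cite{MAT}, where $\lambda$ is written $\lambda_{\min}^\infty$. That theorem has a fourth assumption, which asks that $\lambda$ exceed an explicit quantity depending on $n_0$, $n_1$, the data and the fixed number $r$. We do not need it. As in \cite{MAT}, the constant $a_2$ depends on $r$ through a moment bound.
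\end{rem}

\begin{rem}
Fix the data and $n_0$. Choosing $r$ large in \eqref{eq:main} gives $\W_2^2=O(\log n_1/n_1)$ uniformly for $t\le n_1^\alpha$, for any given $\alpha>0$. Here it matters that the leading term is free of $t$. The comparison of the linearized network with $G_t$ in \cite[Proposition 3.7]{MAT} costs $O((1+t^2)/n_1)$ at a test point, which the right side of \eqref{eq:MAT} does not dominate when, for instance, $t=\log n_1$. No such term arises in our proof.
\end{rem}

\subsection{Sketch of proof of Theorem \ref{thm:main}}

Consider the deterministic vector
\[
c_t=(1,-q_t)\in\R^{n+1}.
\]
The number $c_t^\top F_0=f(x;\theta_0)-q_t^\top(f(\X;\theta_0)-y)$ is what the limiting dynamics would predict at $x$ if started from the actual initial outputs. The vector $c_t$ solves the adjoint equation $\dot c_t=-PHc_t$, and differentiating $s\mapsto c_{t-s}^\top F_s$ yields
\begin{equation}
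\label{eq:identity}
f(x;\theta_t)-c_t^\top F_0=\int_0^tc_{t-s}^\top(H-k_s)\rho_s\,ds .
\end{equation}
We control this error through a single function $Z$ of the initialization:
\[
Z=\|k_0-H\|+L\|F_0\|,\qquad\text{where}\quad L=\sup_{\theta\ne\theta_0}\frac{\|J(\theta)-J(\theta_0)\|}{\|\theta-\theta_0\|}.
\]
It is of order $\eps$ in every $L^p$, $p<\infty$. If $Z<\lambda/8$, the trajectory has length at most $2\|F_0\|/\sqrt\lambda$, and the integrand in \eqref{eq:identity} is at most $CZ/\lambda$ times the speed $\|\dot\theta_s\|$. Otherwise we use \eqref{eq:sqrt}. The outcome is a deterministic estimate.

\begin{prop}
\label{prop:path}
Under Assumptions \ref{ass:pos} and \ref{ass:phi}, for every $\theta_0\in\R^N$ and $t\ge0$,
\[
\big|f(x;\theta_t)-c_t^\top F_0\big|\le\frac{CZ\|F_0\|}{\lambda^{3/2}}+C\big(\|\theta_0^{(1)}\|+\sqrt t\,\|F_0\|\big)\mathbf 1_{\{Z\ge\lambda/8\}} .
\]
\end{prop}

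Since $c_t$ is deterministic, $c_t^\top F_0$ is Gaussian given the inner weights, with the same mean as $G_t(x)$. Its conditional variance is an average of i.i.d.\ terms with expectation $\Sigma_t(x,x)$. This gives the second estimate.

\begin{prop}
\label{prop:clt}
Under Assumptions \ref{ass:init}--\ref{ass:phi}, for every $t\ge0$,
\[
\W_2^2\big(c_t^\top F_0,G_t(x)\big)\le\frac C{\lambda n_0n_1}.
\]
\end{prop}

The theorem follows from these two propositions by the triangle inequality and Markov's inequality.

\section{Discussion}
\label{sec:discussion}

We have derived the theorem of \cite{MAT} from one identity, one bound on the length of the trajectory and one variance estimate. We close with three comments on the scope of the argument.
\begin{enumerate}
\item The bound is not uniform over all $t\ge0$. Time enters it only through \eqref{eq:sqrt}, on the event $\{Z\ge\lambda/8\}$. A uniform bound would require control of the test output along badly initialized trajectories.
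\item The constants depend on $x$ only through $R$, so \eqref{eq:main} is uniform over bounded sets of test points. It remains a statement about one-dimensional marginals. We have not tracked the dependence on $n$, and we do not claim that the rate is sharp.
\item Identity \eqref{eq:identity} does not use the architecture. The single hidden layer and the regularity of $\Phi$ enter through Lemma \ref{lem:init}, Proposition \ref{prop:clt} and the inequality $|f(x;\theta)|\le\|\Phi\|_\infty\|\theta^{(1)}\|$. These are the steps to revisit for deep networks or for the ReLU activation.
\end{enumerate}

\appendix

\section{Auxiliary results}
\label{ap:auxiliary}

We use two classical inequalities. The first is the Marcinkiewicz--Zygmund inequality \cite[Section 10.3]{CT}, in the following form. If $\xi_1,\dots,\xi_m$ are i.i.d.\ real random variables in $L^p$, $p\ge2$, then
\begin{equation}
\label{eq:MZ}
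\Big\|\frac1m\sum_{j=1}^m\xi_j-\E\xi_1\Big\|_{L^p}\le\frac{B_p}{\sqrt m}\,\|\xi_1-\E\xi_1\|_{L^p},
\end{equation}
where $B_p$ depends only on $p$. The second is the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}. If $w$ is a standard Gaussian vector and $g$ is bounded and continuously differentiable, then
\begin{equation}
\label{eq:poincare}
\Var g(w)\le\E\|\nabla g(w)\|^2 .
\end{equation}

The next two lemmas are proved in Appendix \ref{ap:proofs}.

\begin{lem}[The adjoint flow]
\label{lem:adjoint}
For every $t\ge0$, identity \eqref{eq:identity} holds, and
\[
c_t^\top Hc_t\le C,\qquad \|c_t\|\le C/\sqrt\lambda .
\]
\end{lem}

\begin{lem}[Moments at initialization]
\label{lem:init}
The number $L$ is finite for every $\theta_0$. For every $p\ge2$,
\[
\|F_0\|_{L^p}\le C_p,\qquad \|Z\|_{L^p}\le C_p\,\eps .
\]
\end{lem}

\section{Proof of Proposition \ref{prop:path} and Theorem \ref{thm:main}}
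\label{ap:main}

\begin{proof}[Proof of Proposition \ref{prop:path}]
\emph{The case $Z\ge\lambda/8$.} We bound the two terms separately. Lemma \ref{lem:adjoint} and $1\le8Z/\lambda$ give $|c_t^\top F_0|\le C\lambda^{-3/2}Z\|F_0\|$. The Cauchy--Schwarz inequality and \eqref{eq:sqrt} give
\[
|f(x;\theta_t)|\le\|\Phi\|_\infty\|\theta_t^{(1)}\|\le\|\Phi\|_\infty\big(\|\theta_0^{(1)}\|+\sqrt t\,\|F_0\|\big).
\]

\emph{The case $Z<\lambda/8$.} If $\rho_s=0$ for some $s$, the flow is constant by uniqueness and the integral in \eqref{eq:identity} vanishes. So assume that $\rho_s$ never vanishes.

We first bound the length of the trajectory. By \eqref{eq:H},
\[
\|J_0^\top\rho_s\|^2=\rho_s^\top k_0\rho_s\ge(\lambda-Z)\|\rho_s\|^2\ge\tfrac9{16}\lambda\|\rho_s\|^2 .
\]
Let $T\in(0,\infty]$ be the first time at which $\|J_s-J_0\|$ reaches $\sqrt\lambda/4$. For $s<T$, the triangle inequality and \eqref{eq:flow} give
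\begin{equation}
\label{eq:speed}
\|\dot\theta_s\|=\|J_s^\top\rho_s\|\ge\frac{\sqrt\lambda}2\|\rho_s\|,
\qquad\text{hence}\qquad
-\frac d{ds}\|\rho_s\|=\frac{\|\dot\theta_s\|^2}{\|\rho_s\|}\ge\frac{\sqrt\lambda}2\|\dot\theta_s\| .
\end{equation}
Integrating the second inequality, we find
\begin{equation}
\label{eq:length}
\int_0^T\|\dot\theta_s\|\,ds\le\frac{2\|F_0\|}{\sqrt\lambda},
\qquad\text{hence}\qquad
\sup_{s<T}\|J_s-J_0\|\le\frac{2L\|F_0\|}{\sqrt\lambda}\le\frac{2Z}{\sqrt\lambda}.
\end{equation}
Since $2Z/\sqrt\lambda<\sqrt\lambda/4$, continuity forces $T=\infty$.

Now we bound the integrand in \eqref{eq:identity}. Write $c=c_{t-s}$. As $\dot\theta_s=-J_s^\top\rho_s$,
\[
c^\top(H-k_s)\rho_s=c^\top(H-k_0)\rho_s-(J_0^\top c)^\top(J_s-J_0)^\top\rho_s+c^\top(J_s-J_0)\dot\theta_s .
\]
By Lemma \ref{lem:adjoint} we have $\|c\|\le C/\sqrt\lambda$ and $\|J_0^\top c\|^2=c^\top k_0c\le c^\top Hc+Z\|c\|^2\le C$. In view of \eqref{eq:length}, the first two terms are therefore at most $CZ\|\rho_s\|/\sqrt\lambda$ in absolute value, and the third is at most $CZ\|\dot\theta_s\|/\lambda$. By \eqref{eq:speed}, $\|\rho_s\|\le2\|\dot\theta_s\|/\sqrt\lambda$. Hence
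\[
\big|f(x;\theta_t)-c_t^\top F_0\big|\le\frac{CZ}\lambda\int_0^t\|\dot\theta_s\|\,ds\le\frac{CZ\|F_0\|}{\lambda^{3/2}} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Square the inequality of Proposition \ref{prop:path}, take expectations and apply the Cauchy--Schwarz inequality:
\[
\W_2^2\big(f(x;\theta_t),c_t^\top F_0\big)\le\frac C{\lambda^3}\|Z\|_{L^4}^2\|F_0\|_{L^4}^2+C\big(\|\theta_0^{(1)}\|_{L^4}^2+t\|F_0\|_{L^4}^2\big)\,\PP(Z\ge\lambda/8)^{1/2}.
\]
Here $\E\|\theta_0^{(1)}\|^4=n_1(n_1+2)\le3n_1^2$, and Markov's inequality gives $\PP(Z\ge\lambda/8)^{1/2}\le(8\|Z\|_{L^{2r}}/\lambda)^r$. By Lemma \ref{lem:init}, the display is therefore bounded by the right side of \eqref{eq:main}. Since $\lambda\le C$, the bound in Proposition \ref{prop:clt} is at most $C\eps^2/\lambda^3$. The triangle inequality for $\W_2$ now yields \eqref{eq:main}.

To deduce \eqref{eq:MAT}, let $r\ge5$. Then $n_1^{1-r/4}(\log 2n_1)^{r/2}\le C_r$, so
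\[
(n_1+t)\,\eps^r\le(1+t)\,n_1^{1-r/2}(\log2n_1)^{r/2}\le C_r\,\frac{n_0(1+t^8)}{n_1^{r/4}} .
\]
Thus the second term of \eqref{eq:main} is bounded by the second term of \eqref{eq:MAT}. If $n_1\ge2$, the same holds for the first terms, because $\log2n_1\le2\log n_1$. If $n_1=1$, the first term of \eqref{eq:main} is at most $C\lambda^{-3}\le C_r\lambda^{-r}$, and we absorb it by enlarging $a_2$.
\end{proof}

\section{Proof of Proposition \ref{prop:clt}}
\label{ap:clt}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Define
\[
\psi(w)=\sum_{i=0}^n(c_t)_i\,\Phi(w^\top u_i),\qquad
S=\Big(\frac1{n_1}\sum_{j=1}^{n_1}\psi(w_j)^2\Big)^{1/2},\qquad
\sigma=\|\psi(w_1)\|_{L^2}.
\]
Since $c_t=(1,-q_t)$, formula \eqref{eq:Gt} shows that
\[
\sigma^2=\Sigma_t(x,x),\qquad c_t^\top F_0=\mu_t(x)+\frac1{\sqrt{n_1}}\sum_{j=1}^{n_1}v_j\psi(w_j).
\]
Let $\gamma$ be a standard Gaussian variable independent of $S$. Conditioning on the $w_j$, we see that $c_t^\top F_0$ has the law of $\mu_t(x)+S\gamma$, while $G_t(x)$ has the law of $\mu_t(x)+\sigma\gamma$. Their squared distance is therefore at most $\E(S-\sigma)^2$.

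If $\sigma=0$, then $S=0$ almost surely and we are done. Otherwise $|S-\sigma|\le|S^2-\sigma^2|/\sigma$, and \eqref{eq:poincare} with $g=\psi^2$ gives
\[
\E(S-\sigma)^2\le\frac{\Var(\psi(w_1)^2)}{n_1\sigma^2}\le\frac{4\,\E\big[\psi(w_1)^2\|\nabla\psi(w_1)\|^2\big]}{n_1\sigma^2}\le\frac4{n_1}\sup_w\|\nabla\psi(w)\|^2 .
\]
Finally, $\|u_i\|\le R/\sqrt{n_0}$, so $\|\nabla\psi(w)\|\le C\|c_t\|/\sqrt{n_0}\le C/\sqrt{\lambda n_0}$ by Lemma \ref{lem:adjoint}.
\end{proof}

\section{Proofs of the auxiliary results}
\label{ap:proofs}

\begin{proof}[Proof of Lemma \ref{lem:adjoint}]
We have $q_0=0$ and $\dot q_t=e^{-tk_\infty}k_\infty(\X,x)=k_\infty(\X,x)-k_\infty q_t$. Equivalently, $c_0=e_0$ and $\dot c_t=-PHc_t$. Together with \eqref{eq:flow}, this gives
\[
\frac d{ds}\big(c_{t-s}^\top F_s\big)=c_{t-s}^\top HPF_s-c_{t-s}^\top k_s\rho_s=c_{t-s}^\top(H-k_s)\rho_s .
\]
Integrating over $[0,t]$ proves \eqref{eq:identity}, because $c_0^\top F_t=f(x;\theta_t)$.

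Next, $\frac d{dt}(c_t^\top Hc_t)=-2\|PHc_t\|^2\le0$, so $c_t^\top Hc_t\le H_{00}\le C$. The vector $c_t-e_0$ is fixed by $P$, so \eqref{eq:H} gives
\[
\sqrt\lambda\,\|c_t-e_0\|\le\|H^{1/2}(c_t-e_0)\|\le\|H^{1/2}c_t\|+\|H^{1/2}e_0\|\le C .
\]
Since $\lambda\le C$, it follows that $\|c_t\|\le C/\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:init}]
\emph{The outputs.} Given the inner weights, $f(x_i;\theta_0)$ is a centered Gaussian variable with variance at most $\|\Phi\|_\infty^2$. Hence $\|F_0\|_{L^p}\le C_p$.

\emph{The kernel.} Fix $i$ and $l$, and let $\xi_j$ be the $j$-th summand in \eqref{eq:k0}. Then
\[
|\xi_j-\Phi(0)^2|\le C\big(|w_j^\top u_i|+|w_j^\top u_l|+v_j^2/n_0\big).
\]
Since $\|u_i\|,\|u_l\|\le R/\sqrt{n_0}$, the right side has $L^p$ norm at most $C_p/\sqrt{n_0}$. Centering at most doubles an $L^p$ norm, so $\|\xi_j-\E\xi_j\|_{L^p}\le C_p/\sqrt{n_0}$. Applying \eqref{eq:MZ} to each of the $(n+1)^2$ entries, we obtain $\|k_0-H\|_{L^p}\le C_p/\sqrt{n_0n_1}\le C_p\eps$.

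\emph{The Jacobian.} The block of $J(\theta_0)$ belonging to input $i$ and neuron $j$ is
\[
\frac1{\sqrt{n_1}}\big(v_j\Phi'(w_j^\top u_i)\,u_i^\top,\ \Phi(w_j^\top u_i)\big).
\]
Replace $w_j$ by any $w_j'$, and then $v_j$ by any $v_j'$. The block changes in norm by at most
\[
\frac{\|u_i\|}{\sqrt{n_1}}\Big(\big(|v_j|\,\|u_i\|\Lip\Phi'+\|\Phi'\|_\infty\big)\|w_j'-w_j\|+\|\Phi'\|_\infty|v_j'-v_j|\Big).
\]
Squaring and summing over $i$ and $j$ gives $L\le C(1+\max_j|v_j|)/\sqrt{n_0n_1}$. With $p'=p+\log n_1$,
\[
\big\|\max_j|v_j|\big\|_{L^p}\le\big(n_1\E|v_1|^{p'}\big)^{1/p'}\le e\sqrt{p'}\le C_p\sqrt{\log2n_1},
\]
so $\|L\|_{L^p}\le C_p\eps$.

Combining the three estimates, $\|Z\|_{L^p}\le\|k_0-H\|_{L^p}+\|L\|_{L^{2p}}\|F_0\|_{L^{2p}}\le C_p\eps$.
\end{proof}

\end{document}
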